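# Shared Cells Act as Hidden Confounders: The Sample Complexity of Best-Arm Identification for Path-Specific Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many samples are needed to find the treatment with the best path-specific outcome in an arbitrary semi-Markovian graph with large discrete alphabets. The answer is governed by identifiability in a second graph. Declare two variables confounded whenever the variables common to their families have more than $N$ joint values, and let $W$ be the least $N$ for which the objective remains identifiable. For a fixed number of variables and mechanisms with densities bounded above and below, we give a $\delta$-correct algorithm that uses $O(K\Delta^{-2}\log(K/\delta)+K\,\mathrm{poly}(1/\Delta)\,W)$ samples with $K$ arms and gap $\Delta$. The conditional probability tables may be far larger than $W$. We prove that the additive term $W$ is optimal for every graph, and that $\Omega(W)$ samples are needed even at constant confidence if a small fraction of the data may be corrupted. The same principle governs the estimation of every identifiable effect of binary treatments from observational data.

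## 1 Introduction

A path-specific effect is the part of a treatment's influence that travels along chosen pathways (Pearl, 2001; Avin et al., 2005). Experiments on the treatment determine it exactly when the graph has no *recanting district* (Shpitser, 2013). This criterion does not say how many experiments are needed.

Shrivastava et al. (2026) brought such objectives into fixed-confidence best-arm identification (BAI). They treat the natural direct effect with one discrete mediator and attain the bound of Garivier and Kaufmann (2016) as $\delta\to0$. Their algorithm forces visits to every mediator cell, and its stopping threshold grows linearly with the number of cells. They propose path-specific objectives in general graphs as future work. In such graphs the number of cells is a product of alphabet sizes, so one needs to know which cells must be paid for.

Earlier finite-sample results do not settle this. Bhattacharyya et al. (2020, 2021) learn entire interventional distributions, with a sample size that covers the conditional probability tables. Choo et al. (2024) work with covariate adjustment. Zeng et al. (2024) obtain nearly matching minimax bounds for one large discrete confounder.

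We show that the cost comes from cells that are *shared by two mechanisms*. When there are too many shared cells to revisit, they act as a hidden confounder. Conversely, if the objective is still identifiable after these confounders are added, it can be estimated without learning the mechanisms. This gives a single graph parameter $W$, for which we prove upper and lower bounds in every graph. We then extend the result to the ID algorithm for observational data (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). To our knowledge, these are the first such bounds that match graph by graph. The proofs are in Appendix A.

## 2 Notation and Background

**Causal models.** The treatment $X$ takes values in $\{0,\dots,K-1\}$, where $K\ge2$ and arm $0$ is the baseline. Let $G$ be a known acyclic directed mixed graph on $\{X\}\cup V$, with $|V|=L$ and no arrowhead at $X$. Each $v\in V$ takes $M_v\ge2$ values $z_v$. The outcome $Y\in V$ takes a value $y\in\{0,1\}$. We discard the variables that are not ancestors of $Y$. The *family* $\mathrm{fa}(v)$ consists of $v$ and its parents in $V$. A *district* is a connected component of the bidirected edges.

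Each bidirected edge carries an independent latent variable, uniform on $[0,1]$. Let $u_v$ collect the latent variables at $v$. A model $P$ specifies the *mechanisms*

$$k_v^x(z_{\mathrm{fa}(v)},u_v):=M_v\,\mathbb P(z_v\mid z_{\mathrm{fa}(v)\setminus v},u_v,X=x),$$

which depend on $x$ only if $v$ is a child of $X$. Write $k_D^x:=\prod_{v\in D}k_v^x$, and let $\mathbb E_\circ$ denote expectation under the uniform law of $(z,u)$. Pulling arm $x$ reveals a fresh draw of $z=(z_v)_{v\in V}$ from the law $P_x$ given by $P_x[\phi]=\mathbb E_\circ[k_V^x\,\phi(z)]$.

**Assumption 1 (Bounded densities).** For a known $\Gamma>1$, every mechanism takes values in $[1/\Gamma,\Gamma]$.

Let $\mathcal P$ be the class of all such models. The uniform interior assumption of Shrivastava et al. (2026), with parameter $\varepsilon$, implies Assumption 1 with $\Gamma=1/\varepsilon$. Unlike theirs, Assumption 1 lets the alphabets grow while its parameter stays fixed.

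**Constants.** The positive constants $c,C,p$, their subscripted versions, and $\Delta_0,\epsilon_0,W_0$ depend only on $L$ and $\Gamma$. In particular, they do not depend on the alphabet sizes. The values of $c$ and $C$ may change from line to line. We write $\ell:=\log(1/\delta)$.

## 3 Research Objective

Partition the children of $X$ into nonempty sets $A$ and $B$.

**Definition 1 (Path-specific objective).** The value of arm $x$ is
$$\theta_P(x):=\mathbb E_\circ\big[y\,k_A^x\,k^0_{V\setminus A}\big].$$

This is the mean outcome when paths that leave $X$ through $A$ carry the value $x$ and all other paths carry the baseline. Every set of paths without a recanting witness is specified in this way by its first edges (Avin et al., 2005). With one mediator and $A=\{Y\}$, it is the objective of Shrivastava et al. (2026).

An algorithm with stopping time $\tau$ and recommendation $\hat x$ is *$\delta$-correct* if $\mathbb P_P(\tau<\infty,\ \hat x\ne x^\star(P))\le\delta$ for every $P\in\mathcal P$ with a unique best arm $x^\star(P)$. Let $\Delta(P)$ be the gap between the best and second-best arms. We study

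$$\mathcal T(\delta,\Delta):=\inf_{\delta\text{-correct}}\ \sup_{P\in\mathcal P:\,\Delta(P)\ge\Delta}\mathbb E_P[\tau].$$

## 4 From Identifiability to Sample Size

The laws $(P_x)_x$ identify $\theta$ if and only if no district meets both $A$ and $B$ (Shpitser, 2013). We assume this holds in $G$, and we apply the same criterion to an augmented graph.

**Definition 2 (Recanting width).** For distinct $u,v\in V$, let $s(u,v):=\infty$ if $u\leftrightarrow v$, and otherwise let
$$s(u,v):=\prod_{j\in\mathrm{fa}(u)\cap\mathrm{fa}(v)}M_j .$$
Form $G_N$ from $G$ by adding $u\leftrightarrow v$ whenever $s(u,v)>N$. The *recanting width* $W$ is the least integer $N\ge1$ such that no district of $G_N$ meets both $A$ and $B$.

A *chain* is a sequence of distinct vertices $v_0,\dots,v_m$ with $v_0\in A$ and $v_m\in B$. Its consecutive pairs are its *links*. Then
$$W=\max_{\text{chains}}\ \min_{1\le i\le m}s(v_{i-1},v_i),$$
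so $W$ can be read off a maximum spanning tree. A chain attaining the maximum is called *widest*.

**Example 1 (Many mediators).** Let $d$ mediators with $M$ values each be children of $X$ and parents of $Y$, with $A=\{Y\}$ and no bidirected edges. If the graph among the mediators has maximum in-degree $r$, then $W=M^{r+1}$. The outcome table has $M^d$ cells per arm.

**Example 2 (Rows and columns).** Arrange $d^2$ root variables with $M$ values each in a square. Each row feeds one binary variable in $A$, and each column feeds one binary variable in $B$. These $2d$ binary variables are the parents of $Y$. Every mechanism that responds to the treatment has $M^d$ free entries per arm, yet $W=M$.

## 5 Sample Complexity Lower Bounds

All lower bounds in this paper assume that the alphabet sizes are even.

**Theorem 1 (Lower bound for every graph).** *There is $\Delta_0>0$ such that, for all $\delta\le1/16$,*
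$$\mathcal T(\delta,\Delta_0)\ge c\max\{\ell,\sqrt{W\ell}\}.$$

The proof imitates a latent confounder by a random function of the shared cells. Hiding dependence in fine cells goes back to Robins and Ritov (1997); see also Shah and Peters (2020). A square root of the same form arises in identity testing (Diakonikolas et al., 2018).

In this construction, all the evidence lies in the few observations that repeat a cell. Slight corruption therefore erases it. A *rate-$\rho$ adversary* may replace observations as they arrive, provided that it replaces at most $\rho t$ of the first $t$, for every $t$.

**Theorem 2 (Corrupted observations).** *Let $\rho\in(0,1]$. Suppose an algorithm returns the best arm within $n$ pulls with probability at least $3/4$, whenever $\Delta(P)\ge\Delta_0$ and against every rate-$\rho$ adversary. Then $n\ge c\rho W$.*

For many graphs, a nearly linear bound holds at constant confidence without corruption. Call a link $(u,v)$ *anchored* if $u\leftrightarrow v$, or if $S=\mathrm{fa}(u)\cap\mathrm{fa}(v)$ contains a vertex $r$ with $S\subseteq\mathrm{fa}(r)$. We call $r$ the anchor. Every directed edge is anchored at its tail, which covers Example 1. If any two parents in $V$ of a common child are joined by a directed edge, then every link with $S\neq\emptyset$ is anchored.

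**Theorem 3 (Anchored chains).** *Suppose that all links of some widest chain are anchored, and that $2^L$ divides the alphabet size of each anchor. For every $\alpha<1$ there are $\Delta_\alpha>0$ and $W_\alpha$, depending only on $\alpha,L,\Gamma$, such that $\mathcal T(1/16,\Delta_\alpha)\ge W^\alpha$ whenever $W\ge W_\alpha$.*

**Technical difficulty of matching these bounds.** The identifying formula for $\theta$ multiplies and divides conditional probability tables. With $O(W)$ samples, almost all entries of these tables may be unobserved. The objective must therefore be estimated without estimating the terms of its formula.

## 6 An Algorithm for Path-Specific Objectives

### 6.1 A Small Class of Test Functions

The main technical result says that $\theta$ is nearly Lipschitz in a very weak distance.

**Theorem 4 (Stability).** *For each $\epsilon\in(0,1/2]$ there is a finite class $\mathcal F_\epsilon$ of $[-1,1]$-valued functions of $z$, with $\log|\mathcal F_\epsilon|\le\epsilon^{-p_0}W$, such that for all $P,Q\in\mathcal P$ and all arms $x$,*
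$$|\theta_P(x)-\theta_Q(x)|\le C_0\big(\|P_x-Q_x\|_\epsilon+\|P_0-Q_0\|_\epsilon+\epsilon\big).$$
*Here $\|\nu\|_\epsilon:=\max_{\phi\in\mathcal F_\epsilon}|\nu[\phi]|$ and $p_0,C_0\ge1$.*

The proof carries out Tian and Pearl's (2002) district factorization on test functions. Its guiding idea comes from hypergraph regularity: functions of different coordinate sets interact only through the intersections of those sets (Gowers, 2007; Elek and Szegedy, 2012). We make this quantitative with sampled best responses, a device from dense optimization (Arora et al., 1995; Frieze and Kannan, 1999). Division is handled by a geometric series.

### 6.2 Sampling and Stopping Rules

The confidence sets are of the minimum-distance type (Yatracos, 1985). No cell is forced.

> **Algorithm 1.** For $j=1,2,\dots$:
>
> 1. Set $\epsilon_j=2^{-j}$ and $n_j=\big\lceil2\epsilon_j^{-2}\big(\epsilon_j^{-p_0}W+\log(2K/\delta)+j^2\big)\big\rceil$.
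> 2. Pull each arm until it has $n_j$ observations, and let $\hat P_x$ be their empirical law.
> 3. Form $\mathcal U_j=\{Q\in\mathcal P:\ \max_x\|\hat P_x-Q_x\|_{\epsilon_j}\le2\epsilon_j\}$.
> 4. If $\mathcal U_j$ is nonempty and all its members have the same unique best arm, return that arm.

## 7 Theoretical Guarantees

**Theorem 5 (Upper bound for every graph).** *Algorithm 1 is $\delta$-correct. For every $P\in\mathcal P$ with $\Delta=\Delta(P)>0$,*
$$\mathbb E_P[\tau]\le CK\left(\frac{\log(K/\delta)}{\Delta^2}+\frac{W}{\Delta^{p}}\right).\tag{1}$$
*Against any rate-$\rho$ adversary with $\rho\le c\Delta/K$, it returns the best arm within the number of pulls in (1) with probability at least $1-\delta$.*

**Corollary 1 (Optimality of $W$).** *Fix $K,L,\Gamma$ and $\Delta\in(0,\Delta_0]$. Let the graph, the even alphabet sizes and $\delta\le1/16$ vary.*

1. *$\mathcal T(\delta,\Delta)=O(\ell)$ if and only if $\ell=\Omega(W)$.*
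2. *For every sufficiently large constant $a$, $\ \sup_\delta\{\mathcal T(\delta,\Delta)-a\ell\}=\Theta(W)$ as $W\to\infty$.*
3. *For every sufficiently small constant $\rho>0$, the number of pulls needed to succeed with probability $3/4$ against rate-$\rho$ adversaries is $\Theta(W)$.*

By (1), $\limsup_{\delta\to0}\mathbb E_P[\tau]/\ell\le CK/\Delta^2$ whatever the alphabet sizes are. The cost $W$ is thus invisible to the characteristic time. Part 1 says how small $\delta$ must be before that asymptotic order applies.

At constant confidence and without corruption, the complexity lies between $\sqrt W$ and $W$. Both exponents occur.

**Proposition 1.** *Let $Z_1,\dots,Z_d$, with $d\ge3$, be roots with $M$ values each, where $2^L\mid M$. Let $R$ and $R'$ be binary children of $X$ and of every $Z_i$, and let them be the only parents of $Y$. Take $A=\{R\}$ and $B=\{R'\}$, so that $W=M^d$.*

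1. *For fixed $K$, $\delta\le1/16$ and $\Delta\le\Delta_0$, we have $\mathcal T(\delta,\Delta)=\Theta(\sqrt W)$.*
2. *If all edges $Z_i\to Z_j$ with $i<j$ are added, then $W$ is unchanged and Theorem 3 applies.*

## 8 Observational Data

Now remove the arm variable, and let $\mathbf X\subseteq V\setminus\{Y\}$ be a set of binary treatments. We observe i.i.d. draws of $z$ from a model satisfying Assumption 1. The target is $\theta=\mathbb P(Y=1\mid do(\mathbf X=x))$ for a given $x$, and we assume it is identifiable in $G$. Let $W$ be the least $N\ge1$ for which it is identifiable in $G_N$.

**Theorem 6 (Sample complexity of identifiable effects).**

1. *With $C(\epsilon^{-2}\ell+\epsilon^{-p}W)$ samples, $\theta$ can be estimated to within $\epsilon$ with probability $1-\delta$. This remains true against a rate-$c\epsilon$ adversary.*
2. *If $W\ge W_0$ and $e^{-W}\le\delta\le1/16$, then accuracy $\epsilon_0$ with probability $1-\delta$ requires $c\sqrt{W\ell}$ samples.*
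3. *If $W\ge W_0$, then accuracy $\epsilon_0$ with probability $3/4$ against rate-$\rho$ adversaries requires $c\rho W$ samples.*

**Example 3 (No small adjustment set).** Take $X\to Y$ and $d$ back-door paths $X\leftarrow Z_i\to Z_i'\to Y$, where each $Z_i$ and $Z_i'$ has $M$ values. Every valid adjustment set has at least $M^d$ cells, and the treatment and outcome mechanisms are unrestricted bounded tables of that size. However, $s\le M$ for all pairs, so $W\le M$. Hence $O(M)$ samples give any fixed accuracy.

## 9 Conclusion

Applying an identification criterion to the graphs $G_N$ determines how the alphabet sizes enter the sample complexity. This holds for path-specific BAI and for identifiable effects of binary treatments.

The results have several limitations. They use the two-sided bound in Assumption 1, and their constants grow quickly with $L$. Algorithm 1 is not computationally efficient, and we do not claim that it attains the exact characteristic time. For general unanchored graphs, the exponent at constant confidence without corruption is located only within $[1/2,1]$.

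## Appendix A: Proofs

In the lower bounds, $\gamma\in(0,1)$ is a constant small enough for Assumption 1 to hold. An algorithm that has stopped is regarded as continuing to pull arm $0$.

### A.1 Proof of Theorem 1

**Step 1: signs and tags.** Write each $z_v$ as a sign $\chi_v\in\{\pm1\}$ together with a *tag* that has $M_v/2$ values. Take $\chi_Y=2y-1$. For each $v\ne Y$ choose a child $\mathrm{succ}(v)$, and set
$$f_v:=\chi_v\prod_{j:\,\mathrm{succ}(j)=v}\chi_j,\qquad f_I:=\prod_{v\in I}f_v .$$
The map from $\chi$ to $(f_v)_v$ is triangular in a topological order, so distinct sets $I$ give distinct characters $f_I$. Also $f_V=\chi_Y$. Hence

$$\text{the average of }\chi_Yf_I\text{ over the signs is }\mathbf 1\{I=V\}.\tag{2}$$

**Step 2: two priors.** Fix a widest chain $v_0,\dots,v_m$. We give link $i$ a sign $\xi_i$ that both of its endpoints can read.

If the link is bidirected, $\xi_i$ is a fair sign computed from its latent variable. Otherwise, a *cell* of the link is a joint value of the tags on $\mathrm{fa}(v_{i-1})\cap\mathrm{fa}(v_i)$. There are at least $W/2^L$ cells. The prior assigns an independent fair sign to each cell of each such link, and $\xi_i$ is the sign of the current cell.

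Put $\xi_0=\xi_{m+1}=1$. For $\sigma=\pm1$, let
$$a_0(x)=\sigma\big(\mathbf 1\{x=1\}-\mathbf 1\{x=2\}\big),\qquad a_m(x)=\mathbf 1\{x=0\},\qquad a_i=1\quad(0<i<m).$$
Define
$$k^x_{v_i}=1+\gamma a_i(x)f_{v_i}\xi_i\xi_{i+1},\qquad k_v^x=1+\gamma f_v\quad\text{off the chain}.$$
Each mechanism averages to one over its own sign. These are therefore valid models, and the observed tags are i.i.d. uniform whichever arms are pulled.

By (2), every realization of the prior has $2\theta(x)-1=\gamma^La_0(x)$. The gap is $\Delta_0:=\gamma^L/2$, and arm $1$ is best exactly when $\sigma=+1$.

**Step 3: only repeated cells are informative.** Let $\mathbb P_\sigma$ be the law of the first $n$ rounds under prior $\sigma$, including the algorithm's randomness. Given the past, the signs of unvisited cells are still independent and fair. Consider a point $z$ all of whose cells are new. Its predictive density is
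$$\Big(1+\prod_{i=0}^m\gamma a_i(x)f_{v_i}\Big)\prod_{v\text{ off the chain}}(1+\gamma f_v)=\prod_{v\text{ off the chain}}(1+\gamma f_v),\tag{3}$$
because $a_0(x)a_m(x)=0$. This does not depend on $\sigma$.

In round $t$, the other points have total probability at most $L2^Lt/W$. All predictive densities lie in $[\Gamma^{-L},\Gamma^L]$. The chain rule gives
$$\mathrm{KL}(\mathbb P_+\Vert\mathbb P_-)\le C\min\{n,n^2/W\}.\tag{4}$$

**Step 4: change of measure.** Suppose a $\delta$-correct algorithm has expected stopping time at most $T$ on these models. Set $n=\lfloor4T\rfloor$ and $\mathcal E=\{\tau\le n,\ \hat x=1\}$. Markov's inequality gives $\mathbb P_+(\mathcal E)\ge3/4-\delta\ge1/2$, while $\mathbb P_-(\mathcal E)\le\delta$. By data processing, the divergence in (4) is at least $\ell/2-\log2\ge\ell/4$. Hence $T\ge c\max\{\ell,\sqrt{W\ell}\}$. ∎

### A.2 Proof of Theorem 2

Use the same priors. Whenever an observation repeats a cell, let an ideal adversary keep its tags and redraw its signs from (3). The learner then sees i.i.d. draws from (3) under both priors.

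The number $H_t$ of replacements in the first $t$ rounds has mean at most $Ct^2/W$. Therefore
$$\mathbb P(\exists t\le n:H_t>\rho t)\le\sum_{i\ge0:\,2^i\le n}\mathbb P(H_{2^{i+1}}>\rho2^i)\le\frac{Cn}{\rho W}.$$
A rate-$\rho$ adversary can imitate the ideal one until the budget would first be exceeded. The two laws seen by the learner are then within $2Cn/(\rho W)$ in total variation. The assumed guarantee makes this distance at least $1/2$. ∎

### A.3 Proof of Theorem 3

We make small groups of repetitions uninformative too. The method is moment matching, as in Wu and Yang (2016) and Zeng et al. (2024). Constants in this proof may also depend on $\alpha$.

**Step 1: matched power sums.** Choose an integer $h\ge1$ with $h/(h+1)>\alpha$, and put $R=Lh$. Let $\varsigma_e=1$ for $1\le e\le R$ and $\varsigma_e=-1$ for $R<e\le2R$. For each $q\in\{1,\dots,R\}$, every open interval contains numbers $b_1,\dots,b_{2R}$ with
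$$\sum_e\varsigma_eb_e^q>0,\qquad\sum_e\varsigma_eb_e^d=0\quad\text{for }d\in\{0,\dots,R\}\setminus\{q\}.\tag{5}$$
Indeed, the map from $R$ numbers to their first $R$ power sums has an invertible Jacobian wherever the numbers are distinct. One power sum can thus be perturbed while the others stay fixed.

Choose $(b_e)$ in $(0,1)$ satisfying (5) with $q=m+1$. Choose $(\pi_e)$ close to $1$ satisfying (5) with $q=1$.

**Step 2: the priors.** Keep $f_v$, $a_j$ and the factors off the chain from A.1. Split each anchor's value into a sign, $m$ gate bits and a tag. Each link that is not bidirected still has at least $cW$ cells. Give each cell three independent marks: a fair sign $\xi$, a *channel* $\kappa$, and an *index* $\iota$. The last two are uniform on $\{1,\dots,2R\}$.

For link $i$, let $\eta_i\in\{0,1\}$ be the $i$th gate bit of its anchor, and let $(\xi_i,\kappa_i,\iota_i)$ be the marks of its current cell. Put
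$$\xi_i^-=\eta_i\xi_i,\qquad \xi_i^+=\eta_i\xi_i\varsigma_{\iota_i}.$$
A bidirected link draws $\xi_i$ and $\kappa_i$ from its latent variable and has $\xi_i^\pm=\xi_i$. We regard each observation as having a private cell on such a link.

Give $v_j$ the factor $1+\gamma a_j(x)f_{v_j}\psi_j$, where
$$\psi_0=\varsigma_{\kappa_1}b_{\kappa_1}\xi_1^-,\qquad\psi_m=b_{\kappa_m}\xi_m^+,\qquad\psi_j=b_{\kappa_j}\mathbf 1\{\kappa_j=\kappa_{j+1}\}\,\xi_j^+\xi_{j+1}^-\quad(0<j<m).$$
For each link that is not bidirected, also multiply the anchor's mechanism by $\pi_{\iota_i}$ if $\eta_i=1$, and by $2-\pi_{\iota_i}$ if $\eta_i=0$. The definition of an anchor ensures that every mechanism reads only its own family and latent variables.

Averaging over a vertex's sign and then over its gates gives one. So the models are valid and the tags are again i.i.d. uniform. Assumption 1 holds if $\gamma$ and all $|\pi_e-1|$ are small.

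**Step 3: the gap.** By (2), $2\theta(x)-1=\gamma^La_0(x)\,\Xi$, where $\Xi$ is the $\mathbb E_\circ$-average of the product of all $\psi_j$ and all anchor factors. If $m'$ links are not bidirected, the prior mean of $\Xi$ is
$$(2R)^{-m}\Big(\sum_e\varsigma_eb_e^{m+1}\Big)\Big(\frac1{4R}\sum_e\varsigma_e\pi_e\Big)^{m'}>0.$$
Two independent tag vectors share a cell with probability at most $C/W$, so the prior variance is at most $C/W$. With prior probability $1-O(1/W)$, the gap therefore exceeds a constant $\Delta_\alpha$, and arm $1$ is best exactly when $\sigma=+1$.

**Step 4: the likelihoods agree on small groups.** Join two observations if they share a cell. Fix a history $(x_t,z_t)_{t\le n}$ in which every connected component has at most $h$ observations. We show that its mixture likelihood does not depend on $\sigma$.

Expand the product of the factors $1+\gamma a_j(x_t)f_{v_j}\psi_j$ over all pairs $(t,j)$. A term corresponds to a set of pairs. Split this set into *clusters* by connecting pairs that read a common cell. Distinct cells have independent marks, so the expectation of the term factorizes over its clusters and the unread cells.

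Suppose a term has nonzero expectation and is odd in $\sigma$. Then some cluster has an odd number of pairs with $j=0$. We average over its three kinds of marks.

- *Signs.* Each cell must be read an even number of times. Hence the cluster has an odd number of pairs for every $j=0,\dots,m$.
- *Channels.* All cells of the cluster must have the same channel. This gives a factor proportional to $\sum_e\varsigma_eb_e^d$, where $d\le(m+1)h\le R$ is the size of the cluster. By (5), $d=m+1$. So the cluster has exactly one pair $(t_j,j)$ for each $j$, and observations $t_{i-1}$ and $t_i$ have the same cell on link $i$.
- *Indices.* If link $i$ is bidirected, then $t_{i-1}=t_i$ already. Otherwise both observations have gate $\eta_i=1$. Their cell contributes a factor proportional to $\sum_e\varsigma_e\pi_e^{n^1}(2-\pi_e)^{n^0}$, where $n^\eta$ counts all visits to the cell with gate $\eta$, and $n^0+n^1\le h$. If $t_{i-1}\ne t_i$, then $n^1\ge2$. The polynomial in $\pi_e$ then has no linear term, and the sum vanishes by (5).

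Thus all $t_j$ equal a single $t$. The term then contains $a_0(x_t)a_m(x_t)=0$, a contradiction.

**Step 5: conclusion.** By a union bound over trees, some component has more than $h$ observations with probability at most $Cn^{h+1}/W^h$. For $n=\lfloor4W^\alpha\rfloor$, the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is therefore $o(1)$ as $W\to\infty$.

If $\mathcal T(1/16,\Delta_\alpha)<W^\alpha$, then for some algorithm the event $\{\tau\le n,\hat x=1\}$ has probability at least $11/16-o(1)$ under $\mathbb P_+$ and at most $1/16+o(1)$ under $\mathbb P_-$. This is impossible for large $W$. ∎

### A.4 Proof of Theorem 4

Write $k$ and $q$ for the mechanisms of $P$ and $Q$, and let $\omega=(z,u)$. Let $\Lambda_v$ be the set of coordinates consisting of $\mathrm{fa}(v)$ and the latent variables at $v$.

A set of coordinates is *narrow* if it contains no latent coordinate and has at most $2W$ joint values. Subsets of narrow sets are narrow. Disjoint sets $D,E\subseteq V$ are *separated* if no bidirected edge of $G_W$ joins them. In that case $\Lambda_u\cap\Lambda_v$ is narrow for all $u\in D$ and $v\in E$.

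Round $k_v^x,k_v^0,q_v^x,q_v^0$ to a fixed grid of mesh at most $\epsilon$ in $[1/\Gamma,\Gamma]$. Let $g_v(\omega_{\Lambda_v})$ list these four values, together with $z_v$ if $v$ is binary. It takes values in a fixed set $\mathcal V$ with $|\mathcal V|\le C\epsilon^{-4}$.

Let $\omega^0=\omega$, and let $\omega^1,\omega^2,\dots$ be *reference points*. In this section, $\mathbb E$ treats all these points as independent and uniform.

- A *probe* of depth $N$ is an expression $g_v\big((\omega_j^{i_j})_{j\in\Lambda_v}\big)$ with all $i_j\in\{0,\dots,N\}$. Its *scope* is $\{j\in\Lambda_v:i_j=0\}$.
- A *rule* of depth $N$ is a real function applied to a list of such probes. The function and the index patterns in the list may depend on $\epsilon$, but **not on $P$, $Q$ or $x$**. A bound on a rule must hold for all values of its arguments.
- A rule is *local* if all its probes have narrow scope.

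**Lemma 1 (Elimination).** *Let $E\subseteq V$. Let $f$ be a rule of depth $N$ with $|f|\le1$, each of whose scopes meets each $\Lambda_v$, $v\in E$, in a narrow set. Let $\beta$ be a fixed function of $(g_v(\omega))_{v\in E}$ with $|\beta|\le1$. Then there is a local rule $\phi$ with $|\phi|\le1$ and depth at most $N+\epsilon^{-C}$ such that, for all $P,Q,x$,*
$$\mathbb E[f\beta]\le\mathbb E[f\phi]+\epsilon .$$

*Proof.* We eliminate the vertices of $E$ one at a time. We maintain a rule $\Psi(\lambda,(\mu_v)_v)$ bounded by one. Here $\lambda$ is a list of probes with narrow scopes. For each remaining vertex $v$, the list $\mu_v$ has at most $b$ probes, all with scope inside $\Lambda_v$. Initially $\Psi=\beta$, the list $\lambda$ is empty, and $b=1$.

To eliminate $v$, consider each of the at most $|\mathcal V|^b$ possible values $\mu$ of $\mu_v$. Let $h_\mu$ be $f\Psi$ with the constant $\mu$ placed in the slot of $\Psi$ occupied by $\mu_v$. Let $\bar h_\mu$ be its conditional mean given $\omega_{\Lambda_v}$ and the reference points used so far. Since $\mu_v$ is determined by these variables,
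$$\mathbb E[f\Psi]=\mathbb E[\bar h_{\mu_v}]\le\mathbb E\big[\max_\mu\bar h_\mu\big].$$

Take $n=\lceil8L^2\epsilon^{-2}\log(2|\mathcal V|^b)\rceil$ unused reference points. For each of them, evaluate $h_\mu$ with the coordinates of $\omega$ outside $\Lambda_v$ replaced by those of that point. Let $\hat h_\mu$ be the average of these $n$ values. They are conditionally i.i.d. with mean $\bar h_\mu$, so Hoeffding's maximal inequality gives
$$\mathbb E\max_\mu|\hat h_\mu-\bar h_\mu|\le\sqrt{2\log(2|\mathcal V|^b)/n}\le\frac{\epsilon}{2L}.$$
Let $\hat\mu$ maximize $\hat h_\mu$, with a fixed rule for ties. It does not depend on the coordinates of $\omega$ outside $\Lambda_v$. Hence
$$\mathbb E[h_{\hat\mu}]=\mathbb E[\bar h_{\hat\mu}]\ge\mathbb E[f\Psi]-\epsilon/L .$$

Now substitute $\hat\mu$ for $\mu_v$ in $\Psi$. The value $\hat\mu$ is a fixed function of copies of the probes in $f$, in $\lambda$, and in the other lists $\mu_{v'}$. In each copy, the scope has been intersected with $\Lambda_v$. The copies coming from $f$ and $\lambda$ have narrow scope, and we append them to $\lambda$. The copies coming from $\mu_{v'}$ have scope inside $\Lambda_{v'}$, and we append them to $\mu_{v'}$.

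The new rule has the required form, with $b$ replaced by $(n+1)b\le Cb^2\epsilon^{-3}$. Neither $n$ nor $b$ depends on $N$, $f$ or $\lambda$. After at most $L$ steps, the rule is local, the total loss is at most $\epsilon$, and at most $\epsilon^{-C}$ reference points have been added. ∎

For $a\in\{x,0\}$, put $d_D^a:=k_D^a-q_D^a$. Call an expression $d$ in the mechanisms *controlled* if the following holds for some constant $C$. For every $\epsilon\in(0,1/2]$ and every local rule $\phi$ of depth $N$ with $|\phi|\le1$, there are local rules $\psi,\psi'$, bounded by $C$ and of depth at most $N+\epsilon^{-C}$, such that
$$\mathbb E[d\phi]\le\mathbb E[d_V^x\psi]+\mathbb E[d_V^0\psi']+C\epsilon\qquad\text{for all }P,Q,x.\tag{6}$$
Clearly $d_V^x$ and $d_V^0$ are controlled. Sums and differences of controlled expressions are controlled.

**Lemma 2 (District calculus).** *Let $a\in\{x,0\}$.*

1. *If $d_T^a$ is controlled and $v\in T$ has no child in $T$, then $d^a_{T\setminus v}$ is controlled.*
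2. *Let $D,E$ be separated and $b\in\{k_E^x,k_E^0,q_E^x,q_E^0\}$. Then $d_D^a$ is controlled if and only if $d_D^a\,b$ is.*
3. *Let $D,E$ be separated. Then $d^a_{D\cup E}$ is controlled if and only if both $d_D^a$ and $d_E^a$ are.*

*Proof.* We omit the superscript $a$.

**Part 1.** Form $\phi'$ from $\phi$ by replacing $z_v$ with the same coordinate of an unused reference point. The function $d_{T\setminus v}$ does not depend on $z_v$, and both $k_v$ and $q_v$ average to one over $z_v$. Hence
$$\mathbb E[d_{T\setminus v}\phi]=\mathbb E[d_{T\setminus v}\phi']=\mathbb E[d_T\phi'].$$

**Part 2.** Write $d=d_D$ and $\lambda=\Gamma^{-L}$. Let $\bar d$ and $\bar b$ be computed from the rounded mechanisms. They are uniformly within $C\epsilon$ of $d$ and $b$. By separation, Lemma 1 applies to $f=\lambda\bar d\phi$ for any local $\phi$ bounded by one. Thus, for each $\beta$ as in that lemma, there is a local rule $\phi'$ bounded by one, at most $\epsilon^{-C}$ deeper than $\phi$, with
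$$\mathbb E[d\phi\beta]\le\mathbb E[d\phi']+C\epsilon.\tag{7}$$
Taking $\beta=\lambda\bar b$ shows that $db$ is controlled if $d$ is.

For the converse, put $\varrho=1-\lambda^2\in(0,1)$. Since $\lambda\le\bar b\le1/\lambda$, the function $\beta=(1-\lambda\bar b)/\varrho$ takes values in $[0,1]$. Start from $\phi_0=\phi$. The identity $1=\lambda\bar b+\varrho\beta$ and (7) give local rules $\phi_1,\phi_2,\dots$, all bounded by one, with
$$\mathbb E[d\phi_i]\le\lambda\,\mathbb E[db\,\phi_i]+\varrho\,\mathbb E[d\phi_{i+1}]+C\epsilon .$$
Iterating $J=\lceil\log\epsilon/\log\varrho\rceil$ times gives
$$\mathbb E[d\phi]\le\lambda\,\mathbb E\Big[db\sum_{i<J}\varrho^i\phi_i\Big]+C\epsilon .$$
The sum is a local rule bounded by $\lambda^{-2}$. Depth grows additively, so its depth is at most $N+J\epsilon^{-C}$. Hence $d$ is controlled if $db$ is.

**Part 3.** We have $d_{D\cup E}=d_Dk_E+d_Eq_D$, so the "if" direction follows from Part 2. For the converse, induct on $|D\cup E|$, starting from $d_\emptyset=0$. By symmetry, assume that the topologically last vertex $v$ of $D\cup E$ lies in $D$. By Part 1, $d_{(D\setminus v)\cup E}$ is controlled, so $d_E$ is controlled by induction. By Part 2, so is $d_Eq_D$. Therefore $d_Dk_E$ is controlled, and Part 2 shows that $d_D$ is. ∎

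**Completion of the proof.** Let $D$ be the union of the districts of $G_W$ that meet $A$, and let $E=V\setminus D$. These sets are separated. By the definition of $W$, we have $B\subseteq E$, so $k_A^xk_{V\setminus A}^0=k_D^xk_E^0$. Consequently
$$\theta_P(x)-\theta_Q(x)=\mathbb E\big[(d_D^x\,k_E^0+d_E^0\,q_D^x)\,y\big].$$
The expression in parentheses is controlled by Lemma 2. The number of applications of that lemma is bounded in terms of $L$, so the constants depend only on $L$ and $\Gamma$. Also, $y$ is a local rule of depth one, read from a probe with scope $\{Y\}$. So (6) holds with rules $\psi,\psi'$ of depth $N\le\epsilon^{-C}$.

These rules use at most $L(N+1)^{2L}$ distinct probes. Once the models and the reference points are fixed, each probe is a $\mathcal V$-valued table on its scope, with at most $2W$ entries. Let $\mathcal F_\epsilon$ consist of all functions obtained from $\psi/C$ or $\psi'/C$ by substituting arbitrary such tables. The rules do not depend on $P,Q,x$, so neither does this class. Moreover,
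$$\log|\mathcal F_\epsilon|\le\log2+2WL(N+1)^{2L}\log|\mathcal V|\le\epsilon^{-p_0}W.$$

Condition on the reference points. Then $\psi$ is a function of $z$ alone, and
$$\mathbb E_\circ[d_V^x\psi]=P_x[\psi]-Q_x[\psi]\le C\|P_x-Q_x\|_\epsilon .$$
The same holds for $\psi'$ and arm $0$. Substituting into (6), and then exchanging $P$ and $Q$, proves the theorem. ∎

### A.5 Proofs of Theorem 5 and Corollary 1

**Step 1: correctness.** Let $\mathcal E_j$ be the event that, for the uncorrupted observations at stage $j$, $\|\hat P_x-P_x\|_{\epsilon_j}\le\epsilon_j$ for every $x$. Hoeffding's inequality gives
$$\mathbb P(\mathcal E_j^c)\le2K|\mathcal F_{\epsilon_j}|e^{-n_j\epsilon_j^2/2}\le\delta e^{-j^2}.$$
With probability at least $1-\delta$, all these events hold. Then $P\in\mathcal U_j$ for every $j$, and any returned arm is correct.

**Step 2: stopping time.** Let $j^*$ be the first $j$ with $18C_0\epsilon_j<\Delta$, so that $\epsilon_{j^*}\ge\Delta/(36C_0)$. If $P,Q\in\mathcal U_j$, Theorem 4 gives $|\theta_P(x)-\theta_Q(x)|\le9C_0\epsilon_j$ for every $x$. Hence, for $j\ge j^*$, the algorithm has stopped by stage $j$ on $\mathcal E_j$. It follows that
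$$\mathbb E_P[\tau]\le Kn_{j^*}+K\sum_{j\ge j^*}n_{j+1}e^{-j^2}\le Kn_{j^*}+CK\big(W+\log(K/\delta)\big).$$
This is (1) with $p=p_0+2$.

**Step 3: corruption.** By the end of stage $j$, at most $\rho Kn_j$ observations have been replaced. Each empirical mean therefore moves by at most $2\rho K$. If $\rho\le\Delta/(72C_0K)$, then $\mathcal E_j$ still implies $P\in\mathcal U_j$ for every $j\le j^*$. On $\bigcap_j\mathcal E_j$, the algorithm returns the best arm by stage $j^*$.

**Step 4: the corollary.** Theorems 1 and 5 give $c\sqrt{W\ell}\le\mathcal T(\delta,\Delta)\le C'(\ell+W)$, where $C'$ depends on the fixed parameters. This proves Part 1, and the upper bound in Part 2 for $a\ge C'$. For the lower bound in Part 2, take $\ell=c^2W/(4a^2)$, which gives $\mathcal T-a\ell\ge c^2W/(4a)$. Part 3 combines Theorems 2 and 5. ∎

### A.6 Proof of Proposition 1

For Part 2, the link $(R,R')$ is a widest chain and is anchored at $Z_d$. The lower bound in Part 1 is Theorem 1.

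For the upper bound we use a second-order collision estimator, as Zeng et al. (2024) do when the covariate law is known. Let $\nu$ be the product law of $Z=(Z_1,\dots,Z_d)$, and let $\mu(a,b)=\mathbb P(Y=1\mid R=a,R'=b)$. Then
$$\theta(x)=\sum_{z,a,b}\nu(z)\,P_x(R=a\mid z)\,P_0(R'=b\mid z)\,\mu(a,b).$$
By Chernoff's bound, $CM\log M/\epsilon^2$ preliminary samples estimate $\mu$ and the marginals of $\nu$ well enough that $\hat\mu$ and the product $\hat\nu$ have relative error at most $\epsilon\le1/2$ everywhere, with probability $0.9$.

Draw $n$ new observations from arm $x$ and another $n$ from arm $0$, marking the latter with tildes. Set
$$\hat\theta(x)=\frac1{n^2}\sum_{s,t}\frac{\mathbf 1\{Z^{(s)}=\tilde Z^{(t)}\}\,\hat\mu(R^{(s)},\tilde R'^{(t)})}{\hat\nu(Z^{(s)})}.$$
Given accurate preliminary estimates, its mean is $\theta(x)+O(\epsilon)$. Each summand has second moment $O(M^d)$, and its conditional mean given either observation is $O(1)$. The variance is therefore $O(1/n+M^d/n^2)$. Since $d\ge3$, a total of $O(M^{d/2}/\epsilon^2)$ samples gives error $O(\epsilon)$ with probability $3/4$.

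At stage $j$, take medians of $O(\log(K/\delta)+j^2)$ repetitions, so that all arms are estimated to within $2^{-j}$ except with probability $\delta e^{-j^2}$. Stop when one estimate exceeds all the others by more than $2^{1-j}$. As in A.5, this procedure is $\delta$-correct and has expected cost $O(M^{d/2})$. ∎

### A.7 Proof of Theorem 6

Let $D$ consist of $Y$ and its ancestors in $G[V\setminus\mathbf X]$. Then
$$\theta=2^{|\mathbf X|}\,\mathbb E_\circ\big[y\,\mathbf 1\{z_{\mathbf X}=x\}\,k_D\big].\tag{8}$$

We use the ID criterion in the following form (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). For each district $F$ of $G_N[D]$, start with $T=V$ and alternate two operations until $T$ stops changing:

- replace $T$ by the ancestors of $F$ in $G[T]$, including $F$ itself;
- replace $T$ by the district of $G_N[T]$ that contains $F$.

The effect is identifiable in $G_N$ if and only if every run ends with $T=F$.

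**Step 1: upper bound.** Use A.4 with a single arm and the graph $G_W$. The first operation removes childless vertices one at a time, so it preserves control of $d_T$ by Lemma 2(1). The second preserves it by Lemma 2(3). Hence $d_F$ is controlled for every district $F$ of $G_W[D]$, and $d_D$ is controlled by Lemma 2(3).

The function $y\,\mathbf 1\{z_{\mathbf X}=x\}$ is a local rule, because each of its variables is binary. Thus Theorem 4 holds for (8), with the observational laws in place of the arms' laws. Set $\epsilon'=\epsilon/(9C_0)$, and output the value of any model within $2\epsilon'$ of the empirical law in $\|\cdot\|_{\epsilon'}$. The concentration and corruption estimates of A.5 give Part 1.

**Step 2: the obstruction.** For the lower bounds we use a strictly positive variant of Shpitser and Pearl's (2006) parity construction. In $G_{W-1}$, some run ends with $T\supsetneq F$. Both $T$ and $F$ are connected by bidirected edges of $G_{W-1}$. Every $v\in T\setminus F$ has a child $\mathrm{next}(v)\in T$. Also $T\not\subseteq D$, since $F$ is a district of $G_{W-1}[D]$.

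Define signs and tags as in A.1. Define $f_v$ for $v\in D$ using successors inside $D$, so that (2) holds with $D$ in place of $V$. Put $E=(T\cap D)\setminus F$. For $J\subseteq E$ and $v\in T$, let
$$h_{v,J}=\Big(\prod_{j\in T\setminus(F\cup J):\ \mathrm{next}(j)=v}\chi_j\Big)\times\begin{cases}f_v,&v\in F\cup J,\\ \chi_v,&\text{otherwise.}\end{cases}$$
Each $h_{v,J}$ is $\chi_v$ times a product of parents' signs, and $\prod_{v\in T}h_{v,J}=f_Ff_J$.

**Step 3: the priors.** Fix bidirected spanning trees of $F$ and of $T$ in $G_{W-1}$. Attach an independent family of fair signs to the edges of the first tree. For each $J\subseteq E$, attach another independent family to the edges of the second tree. As in A.1, these signs come from the latent variable on an original edge. On an added edge, they come from a random table on at least $W/2^L$ cells.

Let $\xi_v$ and $\xi_v^J$ be the products of the respective signs over the tree edges at $v$. Within one family, the product over a set of vertices has mean zero unless the set is empty or the whole tree. In those two cases the product equals one.

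Choose coefficients of absolute value at most $\gamma$ with $\prod_{v\in F}a_v=\sigma\gamma^L$ and $\prod_{v\in T}b_{v,J}=-\sigma\gamma^{L+|J|}$. Set
$$k_v=1+\mathbf 1\{v\in D\setminus F\}\,\gamma f_v+\mathbf 1\{v\in F\}\,a_vf_v\xi_v+\mathbf 1\{v\in T\}\sum_{J\subseteq E}b_{v,J}h_{v,J}\xi_v^J .$$
Each mechanism averages to one over $\chi_v$, so the model is valid and the tags are uniform.

**Step 4: indistinguishability.** Expand $k_V$ and average over the edge signs. A surviving term uses each family at all of its vertices or at none. Every family includes $F$, so at most one family is used. The average is
$$(1+\sigma\gamma^Lf_F)\prod_{v\in D\setminus F}(1+\gamma f_v)-\sigma\gamma^Lf_F\sum_{J\subseteq E}\gamma^{|J|}f_J\prod_{v\in D\setminus T}(1+\gamma f_v)=\prod_{v\in D\setminus F}(1+\gamma f_v).$$
This does not depend on $\sigma$. Hence the bound (4) and the adversary argument of A.2 apply to these priors.

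**Step 5: separation of the effects.** Since $T\not\subseteq D$, no family indexed by $J$ survives in the average of $k_D$. By (2), the prior mean of $2\theta-1$ is $\sigma\gamma^{L+|D\setminus F|}$. Put $\epsilon_0=\gamma^{2L}/8$.

Changing the signs of one cell, in a table with $n'$ cells, changes (8) by at most $C/n'$. Each table has $n'\ge W/2^L$. By McDiarmid's inequality, $\theta$ is within $\epsilon_0$ of its prior mean except with probability $2e^{-cW}$.

An estimator with accuracy $\epsilon_0$ and failure probability $\delta$ therefore recovers $\sigma$ with error probability at most $\delta+2e^{-cW}$ under each prior. For large $W_0$, data processing gives $\mathrm{KL}(\mathbb P_+\Vert\mathbb P_-)\ge c\min\{\ell,W\}$. Together with (4), this proves Part 2. With failure probability $1/4$, the two laws seen by the estimator must be at least $1/3$ apart in total variation, and A.2 gives Part 3. ∎
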